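# On the Number of Binary Weights that Keep a Multicriteria Knapsack Problem Connected

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the choice of exactly $k$ out of $n$ items under one real-valued profit and $m$ binary weight objectives. For $m=2$, Seipp, Ruzika, and Paquete proved that the efficient solutions are connected by single swaps. We construct an instance with $m=6$ that has an isolated efficient solution, and we prove that every instance with $m\le 4$ is connected. The case $m=5$ remains open. If the feasible solutions are the bases of a matroid, we find the exact limit: connectedness holds for all matroids and all instances if and only if $m\le 2$.

## 1 Introduction

The cardinality constrained multicriteria knapsack problem asks for a fixed number of items and trades their profit against several weights. Seipp, Ruzika, and Paquete [12] solved it by an exact local search when there are two binary weights. They named the extension to more weights as an open direction. We ask how far the connectedness behind their method extends.

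The problem is

$$
\max\ p(x)=\sum_{i\in x}p_i,\qquad \min\ w(x)=\sum_{i\in x}w_i,\qquad x\in X, \tag{CCMKP$_m$}
$$

where $X$ is the family of $k$-element subsets of $\{1,\dots,n\}$, $p_i\in\mathbb R$, and $w_i\in\{0,1\}^m$. Each component of $w$ is a separate objective. We identify sets with their incidence vectors and write $|w(x)|$ for the sum of the components of $w(x)$.

**Definition 1.** A solution $z$ *dominates* $x$ if $p(z)\ge p(x)$, $w(z)\le w(x)$, and $(p(z),w(z))\ne(p(x),w(x))$. A solution is *efficient* if no solution dominates it. It is *viable* if it has the largest profit among the solutions of its weight. These solutions form the sets $X_E\subseteq X_V$. Two solutions are *neighbors* if they differ by the swap of one item for another. A set of solutions is *connected* if it induces a connected graph under this relation.

We prove three results.

- For $m\le4$, the sets $X_E$ and $X_V$ are always connected (Theorem 11).
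- For every $m\ge6$, there is an instance with 20 items in which an efficient solution has no viable neighbor, and both sets are disconnected (Theorem 13).
- If $X$ is the set of bases of a matroid, both sets are always connected for $m\le2$, and both can be disconnected for every $m\ge3$ (Theorem 14 and Example 15).

We do not decide the case $m=5$ of the knapsack problem.

With general coefficients, efficient sets of knapsack problems can be disconnected [8]. With binary weights, connectedness was proved for two weights without a constraint [10], for two weights with a cardinality constraint [12], and for one weight on an arbitrary matroid [9]. The same question arises for committees in approval elections, where Schünke [11] proved connectedness for interval preferences. Becker et al. [1] then found a disconnected approval instance with a SAT solver, so failure for some $m$ is known. Their statement does not address the number of objectives, which is our parameter. We know of no earlier result covering all instances with three or four binary weights, or all matroids with two.

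We describe integer solutions by their deviation from an optimal basis of the linear relaxation, following Gomory [7]. The closest model for our argument is the theorem of Veselov and Chirkov [13] on integer programs with subdeterminants at most two. Four weights lead to subdeterminants equal to three.

Section 2 reduces connectedness to a descent step and classifies the fractional solutions of the relaxation. Section 3 carries out the descent. Section 4 gives the instance with six weights, Section 5 treats matroids, and Section 6 concludes.

## 2 Structural Properties

The proof in [12] shows that every efficient solution is *supported*, that is, optimal for a weighted sum of the objectives. This already fails for three weights.

**Example 2.** Let $k=2$, and take items with weights $110,101,011,000,100$ and profits $4,4,4,0,1$. The solution $\{100,011\}$ has weight $(1,1,1)$ and profit 5. Every other solution of at most this weight has profit at most 4, so it is efficient. The average of $\{110,101\}$ and $\{011,000\}$ has weight $(1,1,1)$ and profit 6, so it is not supported. ◁

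**Notation.** For $\pi\in\mathbb R^n$, let

$$
\begin{aligned}
X(\pi)&=\{x\in X:\ \pi(x)\ge\pi(z)\text{ for all }z\in X\text{ with }w(z)\le w(x)\},\\
S(\pi)&=\{x\in X:\ x\text{ maximizes }\pi-\lambda^\top w\text{ over }X\text{ for some }\lambda\ge0\}.
\end{aligned}
$$

Then $S(\pi)\subseteq X(\pi)$. We call $\pi$ *generic* if its entries are linearly independent over $\mathbb Q$. We write $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\chi(d)$ for the incidence vector of a set $d$.

The next two statements hold whenever $X$ is the set of bases of a matroid.

**Observation 3.** Both $X_E$ and $X_V$ have the form $X(\pi)$. For $X_E$, take $\pi_i=p_i-\varepsilon|w_i|$, where $\varepsilon>0$ and $\varepsilon mk$ is below every positive difference between profits of solutions. For $X_V$, take $\pi_i=p_i+K|w_i|$, where $K$ exceeds all such differences.

**Lemma 4.** *Fix $X$ and $w$. Suppose that for every generic $\pi$, each member of $X(\pi)$ is joined to $S(\pi)$ by a path in $X(\pi)$. Then $X(\pi)$ is connected for every $\pi$.*

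*Proof.* We recall why $S(\pi)$ is connected (cf. [5]). For fixed $\lambda$, the maximizers are the bases of a matroid and hence connected. Each solution is a maximizer for a closed set of multipliers $\lambda$. The components of $S(\pi)$ therefore partition $\mathbb R^m_{\ge0}$ into finitely many nonempty closed sets, so there is only one component.

For fixed $z$, the conditions $z\in X(\pi)$ and $z\in S(\pi)$ define polyhedral, hence closed, sets of vectors $\pi$. Thus $X(\pi')\subseteq X(\pi)$ and $S(\pi')\subseteq S(\pi)$ for all $\pi'$ near $\pi$. Given $x\in X(\pi)$, choose such a $\pi'$ that is generic, with $\pi'_i>\pi_i$ for $i\in x$ and $\pi'_i<\pi_i$ otherwise. Then $x\in X(\pi')$, and the hypothesis joins $x$ to $S(\pi)$. □

### 2.1 The Linear Relaxation

Until the end of Section 3, we consider (CCMKP$_4$) and a generic $\pi$. For a weight bound $\omega$, let $\operatorname{LP}(\omega)$ be the value of

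$$
\max\Big\{\pi^\top\xi:\ \sum_i\xi_i=k,\ \ \sum_i\xi_iw_i+s=\omega,\ \ 0\le\xi\le\mathbf 1,\ \ s\ge0\Big\}. \tag{1}
$$

Define $\operatorname{gap}(x)=\operatorname{LP}(w(x))-\pi(x)$. By duality, $\operatorname{gap}(x)=0$ implies $x\in S(\pi)$. Our goal is the following descent step.

**Proposition 5.** *Let $m=4$ and let $\pi$ be generic. Every $x\in X(\pi)$ with positive gap has a neighbor in $X(\pi)$ with smaller gap.*

Fix such an $x$, put $\omega=w(x)$, and fix an optimal basis of (1) with basic solution $\zeta^*=(\xi^*,s^*)$. Let $Z$ be the set of variables that are fractional in $\zeta^*$. It is nonempty, because $x\in X(\pi)$ and its gap is positive.

Replace each weight equation by twice that equation minus the cardinality equation. Item columns now lie in $\{\pm1\}^5$, and slack columns have the form $2e_j$. All columns and the right-hand side belong to the lattice

$$
\Lambda=\{v\in\mathbb Z^5:\ v_1\equiv\dots\equiv v_5 \pmod 2\},
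$$

which has determinant 16.

We may permute rows and change their signs. We may also *complement* an item of $Z$, which replaces $\xi_i$ by $1-\xi_i$ and negates its column. After these operations, we denote the variables of $Z$ by $t_i$, their columns by $f_i$, and their values in $\zeta^*$ by $t_i^*$.

**Lemma 6.** *These operations lead to one of the following types.*

- **Type I.** *$Z$ consists of four items and $t^*=\frac12\mathbf 1$. Moreover, $f_i=(z_i,1,1)$, where $z_1,\dots,z_4$ are the vectors of $\{\pm1\}^3$ whose entries have product 1.*
- **Type II.** *$Z$ consists of four items with $f_i=\mathbf 1-2e_i$ and $t_i^*=\frac12$ for $i\le4$, and one slack with $f_5=2e_5$ and $t_5^*\in\frac12+\mathbb Z$.*
- **Type III.** *$Z$ consists of five items, $f_i=\mathbf 1-2e_i$, and $t^*=\frac13\mathbf 1$.*

*Proof.* Suppose the basis contains $\ell$ slacks. By Hadamard's inequality, the lattice it generates has index at most $2^\ell(5-\ell)^{(5-\ell)/2}/16$ in $\Lambda$. The index is thus at most 3 for $\ell=0$, at most 2 for $\ell=1$, and equal to 1 otherwise. It is a common denominator of $\zeta^*$, so it is 2 or 3.

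*Case 1: The index is 3.* Complement items so that $t_i^*=\frac13$ throughout $Z$. Then $\sum_i f_i\in3\Lambda$. The entries of this nonzero vector have the same parity and absolute value at most 5, so all are $\pm3$. If $|Z|=3$, the three columns would be equal. Hence $|Z|=5$. After sign changes, each row has exactly one entry $-1$. The rows are distinct, which gives Type III.

*Case 2: The index is 2.* Now $\sum_i f_i\in2\Lambda$, so the row sums over $Z$ are even and congruent modulo 4. In particular, $Z$ contains an even number of items. Complementing one item changes every row sum by $\pm2$.

Suppose first that $Z$ contains no slack. If $|Z|=2$, its columns would be equal up to sign, so $|Z|=4$. Make all row sums divisible by 4. Up to sign, there are four such rows in $\{\pm1\}^4$. Since the rank is 4, all of them occur, and one occurs twice. Complementing an even number of items makes the repeated row constant. This gives Type I.

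Suppose now that $Z$ contains a slack, with column $2e_5$, say. The four basic items form a nonsingular matrix on the first four rows. As before, $Z$ cannot contain exactly two of them. Since $2e_5\notin2\Lambda$, it contains all four. Make all row sums congruent to 2 modulo 4. Then each of the first four rows has an odd number of entries $-1$, and the fifth has an even number. Complement the items that are negative in the fifth row. The first four rows are still independent and have an odd number of entries $-1$. This gives Type II. □

### 2.2 Moves

**Definition 7.** A *move* changes a variable outside $Z$ by one unit, starting from $\zeta^*$. Each item outside $Z$ has one move, which adds or removes it. Each slack $s_j$ outside $Z$ has infinitely many increasing moves and $s_j^*$ decreasing moves. The *cost* $c(\mu)$ of a move $\mu$ is the absolute value of the reduced cost of its variable.

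Moves of basic variables have cost zero. All other moves have positive cost, because their reduced costs are nontrivial rational combinations of the $\pi_i$.

Every integer point within the variable bounds is described by a pair $(F,t')$, where $F$ is a finite set of moves and $t'$ gives the values on $Z$. Conversely, every such pair with $t'$ integral and within its bounds describes such a point. Its right-hand side may differ from that of $\zeta^*$.

For a fixed right-hand side, the objective value is a constant minus $c(F)$, and this constant is an upper bound for the relaxation. We call $(F,t')$ *optimal* if no integer point with the same right-hand side has smaller cost. In particular, points of cost zero are optimal.

If a move $\mu$ changes the right-hand side by $-v$, write

$$
v=\sum_i\delta_i(\mu)f_i+2q(\mu)e_5,
$$

where $q(\mu)=0$ in Types II and III. We call $\delta(\mu)$ the *effect* of $\mu$, and we extend $\delta$ and $q$ additively to sets. Two points $(F,t')$ and $(F',t'')$ have the same right-hand side if and only if

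$$
q(F)=q(F')\qquad\text{and}\qquad t'-\delta(F)=t''-\delta(F'). \tag{2}
$$

A set $F$ is *complete* if $q(F)=0$ and $t^*+\delta(F)$ is integral and within its bounds. Complete sets describe the integer solutions of (1).

Let $(J,t)$ describe $x$ with all slacks equal to zero, using no increasing slack moves. Then $c(J)=\operatorname{gap}(x)$. Any slack move in $J$ belongs to a basic variable and has cost zero.

**Lemma 8.**

1. *No set cheaper than $J$ contains a complete set, and no proper subset of $J$ is complete.*
2. *Suppose that $(J',t')$ is optimal, $c(J')<c(J)$, and its item set $x'$ is a neighbor of $x$. Then $x'$ satisfies Proposition 5.*
3. *Suppose that $|J|\le2$ and that $\mu\in J$ has positive cost. Then changing one item coordinate of $t$ gives a vector $t'$ such that the item set of $(J\setminus\{\mu\},t')$ is a neighbor of $x$.*

*Proof.* For 1: Since $\pi$ is generic, $(x,0)$ is the unique optimal integer solution of (1). Costs are nonnegative, and a proper subset of $J$ describes a different point.

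For 2: Let $\omega'\ge w(x')$ be the weight bound belonging to $(J',t')$. Then $x'$ maximizes $\pi$ under this bound, so $x'\in X(\pi)$. Moreover,

$$
\operatorname{gap}(x')\le\operatorname{LP}(\omega')-\pi(x')\le c(J').
$$

For 3: The move $\mu$ is an item move. Suppose that it adds an item. Then $J$ adds at least as many items as it removes. Hence the sum of $x_i-\xi_i^*$ over the items of $Z$ is at most zero, and some item of $Z$ is missing from $x$. Add this item. The case of a removal is symmetric. □

If $|J|=1$, parts 2 and 3 prove Proposition 5 with $J'=\emptyset$. From now on, let $|J|\ge2$. By part 1, a move that is complete on its own occurs neither in $J$ nor in a cheaper set. We disregard such moves.

## 3 Connectedness for Four Weights

For each type, we determine the shape of $J$ and find a point as in Lemma 8(2).

### 3.1 Type I: Four Fractional Items

Let $h=\frac12\mathbf 1\in\mathbb R^4$ and $e_0=0$. Since $\sum_iz_i=0$, the vectors $(z_i,1,1)$ and $(-z_i,1,1)$ have coordinates $e_i$ and $h-e_i$ with respect to $f_1,\dots,f_4$. Changing their last entry to $-1$ gives $q=-1$. The remaining item vectors are the negatives of these.

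The vectors $2e_1,2e_2,2e_3$ have $q=0$ and $\delta\in\{\pm\frac12\}^4$. For $2e_4$ and $2e_5$, the pair $(\delta,q)$ is $(h,-1)$ and $(0,1)$, respectively.

A move with $q=0$ and $\delta\in\{\pm\frac12\}^4$ is complete on its own. Every other move is either an item move with $q=0$ and $\delta=\pm e_i$, called a *repair*, or belongs to one of four classes:

| class | $\mathcal A$ | $\mathcal B$ | $\mathcal A'$ | $\mathcal B'$ |
|---|---|---|---|---|
| $q$ | $1$ | $-1$ | $-1$ | $1$ |
| $\delta$ | $e_i-h$ | $e_i$ | $h-e_i$ | $-e_i$ |

Here $i\in\{0,\dots,4\}$ is the *index* of the move, and index 0 occurs exactly for slacks.

A pair of moves from $\mathcal A$ and $\mathcal B$ is complete unless they have the same index $i\ne0$. In that case, a repair with effect $-e_i$ completes it. The same holds for $\mathcal A'$ and $\mathcal B'$, with a repair of effect $e_i$. Replacing $t$ by $\mathbf 1-t$ and $q$ by $-q$ exchanges primed and unprimed classes.

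**The shape of $J$.** Let $a,b,a',b'$ count the moves of $J$ in the four classes. Completeness gives $a+b'=b+a'$ and shows that $a+a'$ is odd. By symmetry, assume that

$$
a-a'=b-b'\ge1.
$$

If $J$ contains a complete pair $\alpha\in\mathcal A$, $\beta\in\mathcal B$, then $J=\{\alpha,\beta\}$. Otherwise, all its moves in $\mathcal A\cup\mathcal B$ have the same index $i\ne0$. Without the repairs, coordinate $i$ of $h+\delta(J)$ would be at least

$$
\tfrac12+\tfrac12(a-a')+(b-b')\ge2.
$$

So $J$ contains a repair $\gamma$ with effect $-e_i$, and Lemma 8(1) gives $J=\{\alpha,\beta,\gamma\}$ with $\alpha\in\mathcal A$ and $\beta\in\mathcal B$.

**Lemma 9.** *If $\mu\in\{\alpha,\beta\}$ is a cheapest move of its class, then $(\{\mu\},t')$ is optimal for every $t'\in\{0,1\}^4$.*

*Proof.* Suppose that a point with the same right-hand side has a move set $F$ with $c(F)<c(\mu)$. Then $F$ contains no complete set and no move from the class of $\mu$. By (2),

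$$
q(F)=q(\mu),\qquad \delta(F)-\delta(\mu)\in\{0,\pm1\}^4. \tag{3}
$$

Let $a,b,a',b'$ now count the moves of $F$.

- If $\mu=\alpha$, then $a=0$, $b'=b+a'+1$, and $a'$ is odd.
- If $\mu=\beta$, then $b=0$, $a'=a+b'+1$, and $a+a'$ is even, so $b'$ is odd.

In both cases $a',b'\ge1$. Since $F$ contains no complete set, all its moves in $\mathcal A'\cup\mathcal B'$ have the same index $l\ne0$, and it has no repair with effect $e_l$. In the two cases, respectively,

$$
\delta_l(F)\le b-\frac{a'}2-b'=-1-\frac{3a'}2\le-\frac52,
\qquad
\delta_l(F)\le\frac{a-a'}2-b'=-\frac{1+3b'}2\le-2.
$$

As $\delta_l(\alpha)\ge-\frac12$ and $\delta_l(\beta)\ge0$, both bounds contradict (3). □

*Case 1: $J=\{\alpha,\beta\}$.* If one move has cost zero, delete the other using Lemma 8(3). The resulting point has cost zero.

Otherwise, both are item moves of positive cost, with distinct indices $i$ and $j$. Suppose that there are $\alpha^*\in\mathcal A$ cheaper than $\alpha$ and $\beta^*\in\mathcal B$ cheaper than $\beta$. Neither $\{\alpha^*,\beta\}$ nor $\{\alpha,\beta^*\}$ is complete, so $\alpha^*$ has index $j$ and $\beta^*$ has index $i$. But then $\{\alpha^*,\beta^*\}$ is complete and cheaper than $J$, a contradiction. Hence one of $\alpha,\beta$ is cheapest in its class. Keep it, delete the other using Lemma 8(3), and apply Lemma 9.

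*Case 2: $J=\{\alpha,\beta,\gamma\}$.* If $\alpha$ or $\beta$ is replaced by any move of its class, the resulting set still contains a complete set. So both are cheapest in their classes. The repair $\gamma$ has positive cost, because its column is $\pm f_i$ and its variable is therefore nonbasic.

All three moves are item moves. They are neither all additions nor all removals, since the items of $Z$ can compensate a change in cardinality of at most two. Thus $\gamma$ and one of $\alpha,\beta$ form a swap. Delete these two moves, keep $t$, and apply Lemma 9.

### 3.2 Type II: A Fractional Slack

For a vector $v\in\mathbb R^5$, the coordinates with respect to $f_1,\dots,f_5$ are

$$
\delta_i=\frac14\sum_{j\le4}v_j-\frac{v_i}2\quad(i\le4),\qquad \delta_5=\frac12\Big(v_5-\sum_{i\le4}\delta_i\Big).
$$

Apply this to $v\in\{\pm1\}^5$ and to $v=\pm2e_j$ with $j\le4$. The integral effects are $\pm(e_i,0)$ and $\pm(-e_i,1)$. Every other effect has its first four entries in $\{\pm\frac12\}$ and its last entry in $\{\pm\frac12,\pm\frac32\}$. Such a move is complete on its own unless its effect is $(h,-\frac32)$ and $t_5^*=\frac12$.

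Integrality forces $J$ to contain such an exceptional move $\theta$. Nonnegativity of the slack then forces it to contain a move $\varphi$ with an effect of the form $(-e_i,1)$. Any move of this form makes a complete pair with $\theta$. Hence $J=\{\theta,\varphi\}$, and $\varphi$ is cheapest among the moves of this form.

All moves have positive cost, because $Z$ is the whole basis. Delete $\theta$ using Lemma 8(3), and obtain $(\{\varphi\},t')$ with $t_5'=0$. By (2), a cheaper point with the same right-hand side would have a move set $F$ with $\delta_5(F)\ge1$. Then $F$ would contain a move with an effect $(-e_j,1)$, and $c(F)\ge c(\varphi)$. Thus $(\{\varphi\},t')$ is optimal.

### 3.3 Type III: Five Fractional Items

Again all moves have positive cost, so $J$ consists of item moves. Let $u=\frac13\mathbf 1\in\mathbb R^5$. With respect to $f_1,\dots,f_5$, the vector $\mathbf 1-2\chi(d)$ has coordinates $(1-|d|)u+\chi(d)$, and $2e_j$ has coordinates $u-e_j$. Hence every effect is

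$$
\pm e_j\qquad\text{or}\qquad\pm(u-\chi(d)),\quad d\subseteq\{1,\dots,5\},\ |d|\le2,
$$

where $|d|=1$ occurs only for slacks.

A move with effect $\chi(d)-u$ is complete on its own. We call a move with effect $u-\chi(d)$ a *set move* with *support* $d$, and a move with effect $e_j$ a *repair at* $j$. Two set moves, together with one repair at each common point of their supports, form a complete set.

Suppose that $F$ has $r\ge2$ set moves and contains no complete set of this form. Then

$$
\delta_j(F)\le-r/3\quad\text{for some }j. \tag{4}
$$

To see this, delete from the supports every point at which $F$ has a repair. The remaining sets have at most two elements and intersect pairwise. They therefore have a common point or are all edges of one triangle. Some point $j$ lies in at least $2r/3$ of them, which gives (4).

**The shape of $J$.** The number of set moves in $J$ is congruent to 2 modulo 3. Since $u+\delta(J)\ge0$, inequality (4) fails for $J$. By Lemma 8(1), $J$ consists of two set moves $\alpha,\beta$, with supports $d,d'$, and one repair at each point of $d\cap d'$. Each of these repairs is a cheapest one at its point, and $t=\mathbf 1-\chi(d\cup d')$. Assume that $c(\alpha)\le c(\beta)$.

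**Lemma 10.** *If $\alpha\in J'\subseteq J\setminus\{\beta\}$ and $t'\in\{0,1\}^5$ satisfies $t'\le t$, then $(J',t')$ is optimal.*

*Proof.* Suppose that a point with the same right-hand side has a move set $F$ with $c(F)<c(J')$. By (2),

$$
\delta(F)\ge\delta(J')-t'\ge-\tfrac23\mathbf 1,
$$

and the number of set moves in $F$ is congruent to 1 modulo 3. By (4), $F$ has exactly one set move $\alpha^*$.

Let $j$ lie in the supports of both $\alpha^*$ and $\beta$, and suppose that $J\setminus J'$ has no repair at $j$. Then either $j\notin d$ or $J'$ has a repair at $j$. In both cases $\delta_j(J')=\frac13$ and $t_j'=0$. So $\delta_j(F)\ge\frac13$, and $F$ has a repair at $j$.

If $\alpha^*\ne\beta$, it follows that $F\cup(J\setminus J')$ contains a complete set, although it is cheaper than $J$. If $\alpha^*=\beta$, it follows that $F$ has a repair wherever $J'$ has one. Together with $c(\beta)\ge c(\alpha)$, this gives $c(F)\ge c(J')$. Both cases are contradictory. □

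It remains to preserve the cardinality. Number the rows and items so that the cardinality equation is row 1, and put $\nu=(-1,1,1,1,1)$. Up to a fixed sign and an additive constant, the cardinality of $(F,t')$ is $\nu^\top(t'-\delta(F))$. Deleting a move $\mu$ changes this quantity by $\nu^\top\delta(\mu)$. Lowering $t_j$ from 1 to 0 changes it by $-\nu_j$.

If $d'=\emptyset$ or $1\in d'$, deleting $\beta$ contributes $+1$. The set $d\cup d'$ misses some $j\ne1$, and we lower $t_j$.

Otherwise, deleting $\beta$ contributes $-1$, and we compensate as follows.

- If $d\cap d'\ne\emptyset$, delete one repair.
- If $d\cap d'=\emptyset$ and $1\notin d$, lower $t_1$.
- If $d\cap d'=\emptyset$ and $1\in d$, delete $\alpha$.

Each choice gives a neighbor of $x$ with smaller cost. In the last case the cost is zero, and in all other cases Lemma 10 applies. This completes the proof of Proposition 5. □

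### 3.4 The Connectedness Theorem

**Theorem 11.** *For every instance of (CCMKP$_m$) with $m\le4$, the sets $X_E$ and $X_V$ are connected.*

*Proof.* Add zero weight functions to obtain $m=4$. For generic $\pi$, repeated use of Proposition 5 joins every member of $X(\pi)$ to a solution with gap zero, which lies in $S(\pi)$. Apply Lemma 4 and Observation 3. □

In an approval election, each voter values a committee by the number of its members whom the voter approves. Use one voter's approvals as the profit and the other voters' disapprovals as the weights. This gives a positive counterpart to the example in [1].

**Corollary 12.** *In an approval election with at most five voters, the Pareto optimal committees of any fixed size are connected.*

## 4 A Counterexample with Six Weights

We write a weight in $\{0,1\}^6$ as the string of its nonzero positions. Let

$$
\mathcal T=\{126,\ 236,\ 346,\ 456,\ 156,\ \ 124,\ 235,\ 134,\ 245,\ 135\}.
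$$

These are the triangles of the six-vertex triangulation of the projective plane. They form the orbits of $126$ and $124$ under the permutation $(1\,2\,3\,4\,5)$. We need two properties.

**(a)** No two triangles are disjoint. One of two disjoint triangles would contain 6, so by symmetry it suffices to note that $345\notin\mathcal T$.

**(b)** For each $T\in\mathcal T$, the vector $T+123456$ is the sum of three distinct triangles other than $T$. By symmetry, this follows from

$$
126+123456=124+236+156,\qquad 124+123456=126+134+245.
$$

Bruns and Gubeladze [3] used this configuration to obtain a very ample lattice polytope that is not normal. We use it to dominate the neighbors of one solution.

**Theorem 13.** *For every $m\ge6$, there is an instance of (CCMKP$_m$) with $n=20$ and $k=6$ in which $X_E$ and $X_V$ are disconnected. It has an efficient solution that has no viable neighbor and is the only solution with its objective vector.*

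*Proof.* It suffices to treat $m=6$. Let $x$ consist of the following six items.

| item | $g_1$ | $g_2$ | $\bar g$ | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|---|---|---|
| weight | 12 | 12 | 3456 | 345 | 356 | 123456 |
| profit | 1 | 1 | 14 | 10 | 10 | 23 |
| number of ones minus 3 | $-1$ | $-1$ | 1 | 0 | 0 | 3 |
| profit minus 8 | $-7$ | $-7$ | 6 | 2 | 2 | 15 |

There are 14 further items, all of profit 8. Each triangle of $\mathcal T$ is the weight of one of them, and each of $124,126,135,235$ is the weight of a second one.

*The solution $x$ is efficient.* Suppose that $z\ne x$ satisfies $w(z)\le w(x)$ and $p(z)\ge p(x)$, and let $R=x\setminus z$. Every item outside $x$ has three ones and profit 8. Hence the second-to-last row of the table has a nonnegative sum over $R$, and the last row has a nonpositive sum.

The second condition forces $R$ to contain $g_1$ or $g_2$. If it contains both, the first condition forces $r_3\in R$. The last row then sums to at least 1, which is impossible.

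So $R$ contains exactly one $g_i$. The two conditions now exclude $r_3$, force $\bar g\in R$, and exclude $r_1$ and $r_2$. Thus $R=\{g_i,\bar g\}$, which has weight $123456$. Then $z\setminus x$ consists of two disjoint triangles, contrary to (a). Hence $x$ is efficient and is the only solution with its objective vector.

*No neighbor is viable.* Let $x'$ arise from $x$ by removing one item and adding an item of weight $T\in\mathcal T$.

*Case 1: $\bar g\in x'$.* The solution $x'$ contains $\bar g$, some $g_i$, and the new item. These have total weight $T+123456$ and profit 23. By (b), they can be replaced by three unused items of the same total weight and profit 24.

*Case 2: $\bar g\notin x'$.* The solution $x'$ contains $g_1,g_2,r_1,r_2,r_3$, which have total weight $(3,3,3,2,3,2)$ and profit 45. For each of $124,126,135,235$, an item of that weight is unused. These four items and $\bar g$ have total weight $(3,3,3,2,3,2)$ and profit 46.

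In both cases $x'$ is not viable. Finally, $p(x)=59$, whereas the maximum profit is 73. So there is another efficient solution, and both sets are disconnected. □

Consequently, a swap search that moves only through viable solutions misses a nondominated point of this instance, wherever it starts.

## 5 More on Matroid Constraints

Now let $X$ be the set of bases of a matroid. We use three standard facts.

- Every edge of the base polytope has a direction $e_i-e_j$.
- For bases $v$ and $x$, the difference $x-v$ is a sum of vectors $d=e_i-e_j$ such that each $v+d$ is a basis [2].
- The intersection of two matroid base polytopes is integral [4].

Intersecting with a matroid that controls the number of items of each weight is a device also used in [6].

**Theorem 14.** *If $X$ is the set of bases of a matroid and $m\le2$, then $X_E$ and $X_V$ are connected.*

*Proof.* Assume that $m=2$. Let $\pi$ be generic, $x\in X(\pi)$, and $\omega=w(x)$. By Observation 3 and Lemma 4, it suffices to show that $x$ or one of its neighbors belongs to $S(\pi)$.

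Let $P$ be the base polytope, and let $\xi^*$ be a vertex of $\{\xi\in P:w(\xi)\le\omega\}$ that maximizes $\pi$. Take optimal multipliers $\lambda\ge0$ for the two weight constraints. If $\xi^*$ is integral, then $x$ is also optimal, and $x\in S(\pi)$. So assume that $\xi^*$ is fractional.

Let $G$ be the smallest face of $P$ containing $\xi^*$. The weight constraints that are tight at $\xi^*$ define an injective map on the affine hull of $G$. Along an edge, each weight changes by at most one, so $G$ is not an edge. Hence $G$ has dimension two, and $w(\xi^*)=\omega$ is an interior lattice point of $w(G)$.

A two-dimensional 0/1-polytope is a triangle or a parallelogram, and the sides of $w(G)$ lie in $\{0,\pm1\}^2$. Such a triangle fits into a unit square. Such a parallelogram has an interior lattice point only if its sides are $\pm(1,1)$ and $\pm(1,-1)$, and this point is its center. So $\xi^*$ is the center of the parallelogram $G$. One side direction swaps items of weights $00$ and $11$, and the other swaps items of weights $10$ and $01$.

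Define the affine function

$$
c(\xi)=(\pi-\lambda^\top w)(\xi^*-\xi).
$$

It is nonnegative on $P$ and vanishes on a face containing $G$. If this face had dimension at least three, it would have a nonzero rational direction annihilated by both $w$ and $\pi$, contrary to genericity. So the face is $G$. No vertex of $G$ has weight $\omega$, and therefore $c(x)>0$. Every other basis of weight $\omega$ has a larger value of $c$.

The four totals of $\xi^*$ on the weight classes $00,10,01,11$ lie in $\frac12+\mathbb Z$. Let $Q$ consist of the points of $P$ whose class totals differ from these by at most $\frac12$. These bounds, together with the cardinality, define the base polytope of a generalized partition matroid. Thus $Q$ is integral.

Let $\eta(\xi)$ be the total of $\xi-\xi^*$ on the classes $00$ and $11$. A basis in $Q$ has $\eta\in\{0,\pm1\}$, and it has weight $\omega$ if $\eta\ne0$.

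Take a vertex $v$ of $G$. The numbers $|w(v)|$ and $|w(x)|$ differ by one. Decompose $x-v$ into swaps as above. One of these swaps $d$ changes $|w|$ by an odd number, and hence changes $\eta$ by $\pm1$. The nonnegative values of $c$ after the individual swaps sum to $c(x)$, so $c(v+d)\le c(x)$.

The point $\xi=\xi^*+d/2$ is the midpoint of $v+d$ and the vertex of $G$ opposite to $v$. It satisfies

$$
\xi\in Q,\qquad |\eta(\xi)|=\tfrac12,\qquad c(\xi)\le\tfrac12c(x).
$$

Write $\xi$ as a convex combination of bases in $Q$. Those of weight $\omega$ have total coefficient at least $\frac12$. The bound on $c(\xi)$ now forces $\xi=(x+g)/2$ for some $g\in G$. Hence $x-d=2\xi^*-g$ is an integer point of $G$. It belongs to $S(\pi)$ and is a neighbor of $x$. □

The number two cannot be increased, as a relative of the Vámos matroid shows.

**Example 15.** Take eight items, one for each weight in $\{0,1\}^3$. They form four complementary pairs. Let $x$ be the union of two of these pairs. Let $X$ consist of $x$ and all four-element sets whose weight is not $(2,2,2)$.

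The item weights are distinct, so two excluded sets cannot differ by a single swap. Therefore $X$ is the set of bases of a sparse paving matroid. Put $p_i=5|w_i|$ for $i\in x$, and $p_i=5|w_i|+1$ otherwise.

The basis $x$ has profit 30 and is the only basis of its weight. A basis of smaller weight has profit at most 29. Thus $x$ is efficient.

Every neighbor of $x$ contains one whole pair from $x$ and avoids one whole pair outside $x$. Exchanging these pairs raises the profit by 2 and preserves the weight. This weight is not $(2,2,2)$, so the result is a basis. Hence $x$ has no viable neighbor.

Since $x$ does not maximize the profit, there is another efficient basis. So $X_E$ and $X_V$ are disconnected. Adding zero weight functions gives the same conclusion for every $m\ge3$. ◁

## 6 Conclusion

Under a cardinality constraint, the two structural properties proved in [12] have different limits. Supportedness of all efficient solutions ends at two binary weights. Connectedness of the efficient and the viable solutions continues to four weights and fails at six. For arbitrary matroids, connectedness holds up to two weights and fails at three.

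The largest number of binary weights that guarantees a connected knapsack problem is therefore four or five, and we have not determined which. With five weights, the relaxation has further types of fractional solutions, which Lemma 6 does not cover. It would also be of interest to know whether three weights can disconnect the efficient spanning trees of a graph.
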